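\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Block Format Error Bounds \\ for All Block Sizes at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best block size for a quantized inner product depends on both operands, yet each operand is quantized without seeing the other. With $R$ bits per entry, an ideal format with blocks $B$ of size $m$ has mean squared error $2\cdot4^{-R}V_m$, where $V_m=\frac1m\sum_B\|x_B\|^2\|y_B\|^2$. For different $m$ these bounds are incomparable, and their ratio can be arbitrarily large. We show that a single format can meet all of them up to small factors, and we determine the factors in the limit of high precision and long blocks. For two sizes $n<N$ we find the entire region of attainable constants. In particular, the error $4^{-R}\min\{2V_N,eV_n\}$ can be guaranteed on every pair of inputs. Thus the optimal bound of Ordentlich and Polyanskiy can be supplemented by a small-block bound at no cost in rate, and the constant $e$ is sharp. Matching the better of the two ideal formats on every input costs exactly $(1-\ln2)/(e\ln2)\approx0.163$ bit per entry as $N/n$ grows. For any number of sizes we characterize the bounds that can be added to $2\cdot4^{-R}V_N$ for free; for $L$ consecutive powers of two the best common constant is $(\frac12+o(1))L$. The lower bounds hold for arbitrary encoders and decoders. The upper bounds come from explicit rules that set the precision of a block according to its rank in magnitude.
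\end{abstract}

\section{Introduction}
Most of the cost of running a large neural network lies in matrix multiplication, and block formats have become a standard way to reduce it. Such a format cuts a vector into blocks and stores each block relative to a shared scale. Current practice contains two opposite designs. Microscaling formats use short blocks, so that a large entry damages only its neighbors \cite{mx}. Rotation methods mix long blocks, so that the damage is spread thinly \cite{quarot}. Neither design is better on all data.

Soloveychik, Lyubomirsky, Wang and Bhoja \cite{source} bounded the inner product error of Block Floating Point (BFP) and Scaled BFP (SBFP) on normal vectors. They proposed a relative accuracy measure and used it to select the block size, while noting that the performance of a format changes with the dataset. Ordentlich and Polyanskiy \cite{op,op1} later found the smallest error that any scheme can guarantee at high precision in terms of the norms of the whole operands. They also observed that the error of floating point arithmetic has a different form, which may be much smaller or much larger than their bound. Sao et al.\ \cite{sao} determined the best transform for dithered rounding when both factors are known in advance. Harbuzova, Ordentlich and Polyanskiy \cite{hop} bounded the price of using one codebook for all error weightings when the encoder knows the weighting. In our problem the weighting is the other operand, which neither encoder knows.

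We ask whether the block size has to be selected at all. Can one format be about as accurate, on every pair of operands, as the block size that is best for that pair? We are not aware of an earlier answer, even for two sizes. This article makes three contributions. The first is the exact region of error bounds that can hold simultaneously for two block sizes. The second is an exact description, for any number of sizes, of the bounds that can be added to the Ordentlich--Polyanskiy bound without spending more bits. The third is the sharp growth of the constant when all powers of two are served together. The optimal formats do not split the error budget evenly between the operands. Each encoder takes a larger share on the blocks that are small within its own vector, and a rearrangement inequality ensures that the shares are compatible.

Sections \ref{sec:quant} and \ref{sec:model} describe the formats and the model. Section \ref{sec:two} treats two block sizes and Section \ref{sec:many} treats many. Section \ref{sec:perf} returns to relative accuracy and block size selection, and Section \ref{sec:num} evaluates the constants. Proofs are collected in the Appendix.

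\section{Block Quantization}
\label{sec:quant}
Cut $x,y\in\mathbb{R}^N$ into consecutive blocks $B$ of size $m$ and put
\begin{equation}
V_m(x,y)=\frac1m\sum_B\|x_B\|^2\|y_B\|^2 .
\end{equation}
This quantity governs the error of block formats. SBFP with mantissas in $[-\alpha,\alpha]$ uses the step $\|x_B\|_\infty/\alpha$. Under the uniform noise model of \cite{source}, the leading term of its error variance is
\[
\frac1{12\alpha^2}\sum_B\left(\|x_B\|_\infty^2\|y_B\|^2+\|x_B\|^2\|y_B\|_\infty^2\right)\geqslant\frac{V_m}{6\alpha^2},
\]
and the steps of BFP are no smaller. A shared random rotation of each block brings the error within a factor $O(\ln 2m)$ of the right-hand side. Lattice quantization removes the logarithm: the scheme of \cite{op}, applied block by block with $R$ bits per entry, has error $(2+o(1))4^{-R}V_m$ as $m,R\to\infty$, and the constant $2$ is optimal. We call $2\cdot4^{-R}V_m$ the \emph{ideal error} for block size $m$.

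On independent normal vectors with i.i.d.\ entries all the $V_m$ have the same mean. On other inputs they differ greatly. Let $n<N$. If $x$ and $y$ are supported on the same block of size $n$, then $V_n=(N/n)V_N$. If they are supported on different blocks, then $V_n=0<V_N$.

\section{Statistical Model}
\label{sec:model}
The inputs are arbitrary, and all randomness belongs to the format. Fix $L\geqslant2$ block sizes
\[
n=n_1<n_2<\dots<n_L=N,
\]
each dividing the next. Vectors longer than $N$ can be treated piece by piece. We call the $k=N/n$ smallest blocks \emph{cells}.

\begin{definition}[Format]
A format of rate $R$ consists of a shared random seed, an encoder for each operand, and a decoder. An encoder outputs one of at most $2^{NR}$ messages together with the exponents $\lfloor\log_2\|x_c\|\rfloor\in\mathbb{Z}\cup\{-\infty\}$ of its cells. The decoder is any function of the seed and the two outputs. The difference between its result and $x^\top y$ is denoted by $\Delta E$.
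\end{definition}

Like the scales in \cite{source}, the exponents are counted separately and are assumed not to overflow. Storing them in $b$ bits adds $b/n$ to the rate. We study guarantees of the form
\begin{equation}
\label{eq:guar}
\E\,(\Delta E)^2\leqslant(1+\eta)\,4^{-R}\min_{1\leqslant j\leqslant L}t_jV_{n_j}(x,y)\qquad\text{for all }x,y\in\mathbb{R}^N .
\end{equation}

\begin{definition}[Attainable Constants]
Fix the ratios $n_{j+1}/n_j$. A positive vector $t=(t_1,\dots,t_L)$ is attainable if, for every $\eta>0$ and all sufficiently large $n$ and $R$, some format of rate $R$ satisfies (\ref{eq:guar}).
\end{definition}

We write $\av{\cdot}$ for the average over cells, and operations on vectors indexed by cells are entrywise. For such a vector $u$, let $u^{(j)}$ be obtained by averaging $u$ over each block of size $n_j$. Thus $u^{(1)}=u$ and $u^{(L)}=\av u$. If $u_c=\|x_c\|^2/n$ and $v_c=\|y_c\|^2/n$ are the cell energies, then $V_{n_j}=N\av{u^{(j)}v^{(j)}}$.

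\begin{definition}[Precision Rule]
A precision rule for $t$ is a map $a:(0,\infty)^k\to(0,\infty)^k$ such that, for all $u,v$ and $j$,
\begin{align}
\av{\ln a(u)}&\geqslant0,\label{eq:rate}\\
\av{(a(u)+a(v))\,uv}&\leqslant t_j\av{u^{(j)}v^{(j)}}.\label{eq:rule}
\end{align}
\end{definition}

A rule gives cell $c$ about $R-\frac12\log_2a_c(u)$ bits per entry. Condition (\ref{eq:rate}) is then the bit budget familiar from transform coding \cite{hs}. Letting $v$ tend to the indicator of one cell in (\ref{eq:rule}) gives
\begin{equation}
\label{eq:single}
a(u)\,u\leqslant t_ju^{(j)},\qquad\text{and in particular }a(u)\leqslant t_1 .
\end{equation}
Taking $u=v=1$ shows that every $t_j\geqslant2$.

\begin{prop}[Reduction to Precision Rules]
\label{prop:red}
The vector $t$ is attainable if and only if it has a precision rule. In that case (\ref{eq:guar}) holds for every $n$ and every $R\geqslant C$ with $\eta\leqslant C\left(\frac{\ln 2n}{n}+2^{-R}\right)$, where $C$ depends only on $t_1$.
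\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

\section{Asymptotic Bounds for Two Block Sizes}
\label{sec:two}
For $L=2$ we write $t=(\ell,g)$, so that the guarantee is $4^{-R}\min\{\ell V_n,gV_N\}$.

\begin{theorem}[Two Block Sizes]
\label{thm:two}
The pair $(\ell,g)$ is attainable for every ratio $N/n$ if and only if
\[
\ell\geqslant e\ \text{ and }\ g\geqslant2,\qquad\text{or}\qquad
2<\ell<e\ \text{ and }\ g\geqslant\frac{2(1-\ln2)}{e}\cdot\frac{\ell}{\ln(\ell/2)} .
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Three features of this region deserve comment. At the corner $(e,2)$ the ideal error for the long block is kept in full, and the ideal error for the short block is matched within the factor $e/2\approx1.36$. The resulting bound is never larger than that of \cite{op}, and on some inputs it is smaller by an arbitrary factor. The opposite corner does not exist, since $g\to\infty$ as $\ell\to2$. Finally, the boundary meets the diagonal at
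\begin{equation}
\label{eq:diag}
\ell=g=2\exp\left(\frac{2(1-\ln2)}e\right)\approx2.507 .
\end{equation}

\section{Bounds for Many Block Sizes}
\label{sec:many}
We now keep the ideal error for the longest block, $t_L=2$, and ask which other bounds can be added. Define
\begin{equation}
\label{eq:A}
A_j=\sup_f\ \exp\av{\ln\max_{i\leqslant j}\frac{f}{t_if^{(i)}}},
\end{equation}
where $f$ ranges over positive vectors on the cells of one block of size $n_j$. Repeating $f$ periodically shows that $A_1\leqslant A_2\leqslant\cdots$. The optimal rule uses the smoothed rank
\begin{equation}
\label{eq:s}
s_c(u)=\frac1k\sum_{c'}\frac{u_{c'}}{u_c+u_{c'}} .
\end{equation}
This is the probability that cell $c$ loses to a random cell in the Bradley--Terry model \cite{bt}.

\begin{theorem}[Many Block Sizes]
\label{thm:many}
Fix the ratios among $n_1,\dots,n_{L-1}$. The vector $(t_1,\dots,t_{L-1},2)$ is attainable for every ratio $n_L/n_{L-1}$ if and only if $A_{L-1}\leqslant1/e$. A precision rule is then given by
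\begin{equation}
\label{eq:explicit}
a(u)\,u=\min\left\{\av u,\ \min_{j<L}\,t_j\,u^{(j)}s\big(u^{(j)}\big)\right\}.
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The next two results evaluate this condition for widely separated sizes and for consecutive powers of two. For $\beta\geqslant0$ and $w>0$ put
\[
\beta\oplus w=\begin{cases}\beta\exp\left(\frac w{e\beta}\right),&w\leqslant e\beta,\\ w,&w>e\beta .\end{cases}
\]

\begin{prop}[Separated Sizes]
\label{prop:sep}
Let $\beta_0=0$ and $\beta_j=\beta_{j-1}\oplus t_j^{-1}$. Then $A_j\leqslant\beta_j$ for all ratios, and $A_j\to\beta_j$ as all the ratios tend to infinity.
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

Since $\beta+w/e\leqslant\beta\oplus w\leqslant\beta+w$, the condition resembles Kraft's inequality. The bound $\sum_{j<L}1/t_j\leqslant1/e$ is always sufficient, and $\sum_{j<L}1/t_j\leqslant1$ is necessary in the separated limit.

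\begin{theorem}[Powers of Two]
\label{thm:dyadic}
Let $n_j=2^{j-1}n$. The least $\tau$ for which $(\tau,\dots,\tau,2)$ is attainable equals $\left(\frac12+o(1)\right)L$ as $L\to\infty$. If $(\tau,\dots,\tau,\tau)$ is attainable, then $\tau\geqslant\left(\frac1{2e}+o(1)\right)L$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Block Format Performance}
\label{sec:perf}
\subsection{Relative Accuracy on All Inputs}
The relative accuracy of \cite{source} compares a format with SBFP on one population. We can remove the dependence on the population by comparing, on every input, with the ideal error of the best block size:
\[
\rho(F)=\inf\left\{\rho:\ \E\,(\Delta E)^2\leqslant\rho\cdot2\cdot4^{-R}\min_jV_{n_j}(x,y)\ \text{ for all }x,y\right\}.
\]
A factor $\rho$ is worth $\frac12\log_2\rho$ bits per entry.

\subsection{Optimal Block Size}
By the examples of Section \ref{sec:quant}, an ideal error for any one size gives $\rho\geqslant N/n$, and it gives $\rho=\infty$ unless that size is the smallest. Selecting a size therefore costs at least $\frac12\log_2(N/n)$ bits in the worst case.

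The formats above cost far less. For two sizes, (\ref{eq:diag}) shows that the optimal price tends to
\[
\frac{1-\ln2}{e\ln2}\approx0.163\ \text{bit per entry}
\]
as $N/n\to\infty$, and never exceeds this value. For all powers of two between $n$ and $N$, Theorem \ref{thm:dyadic} gives the price $\frac12\log_2\log_2(N/n)+O(1)$.

\section{Numerical Examples}
\label{sec:num}
The values below are computed from the formulas; we ran no simulations. The boundary in Theorem \ref{thm:two} passes through the following points.
\begin{center}
\begin{tabular}{c|cccccc}
$\ell$&2.1&2.2&2.3&2.4&2.507&2.718\\\hline
$g$&9.72&5.21&3.72&2.97&2.507&2
\end{tabular}
\end{center}
For the sizes $32$ and $4096$, the worst-case price of selecting one size is at least $3.5$ bits, against $0.163$ bit for serving both. These figures exclude the finite-size term $\eta$.

By Theorem \ref{thm:many} and Proposition \ref{prop:sep}, the vector $(\tau,\dots,\tau,2)$ is attainable for any $L$ nested sizes with the following $\tau$. Up to rounding, these values are optimal for widely separated sizes.
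\begin{center}
\begin{tabular}{c|ccccc}
$L$&2&3&4&5&8\\\hline
$\tau$&2.72&3.93&5.07&6.18&9.40
\end{tabular}
\end{center}

\section{Conclusions}
One format can be nearly as accurate as the best block size for each pair of operands. We found the exact trade-off for two sizes, and for any number of sizes when the ideal error of the longest block is retained. The constants are sharp in the limit of high precision and long cells. Reaching them uses shared randomness and lattice quantizers inside the cells, although the precision rules themselves are explicit. For three or more sizes with $t_L>2$, the exact region remains open.

\section{Appendix}
Constants denoted by $C$ may change from line to line.

\subsection{Formats and Precision Rules}
\begin{lemma}[Ordentlich, Regev and Weiss \cite{orw}]
\label{lem:lattice}
There is an absolute constant $C$ such that every $\mathbb{R}^n$ contains a lattice of covering radius $1$ whose covolume is at least the volume of the unit ball divided by $Cn^2$.
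\end{lemma}

The next proof adapts to cells of unequal energy the dithered construction and the Gaussian converse of \cite{op}.

\begin{proof}[Proof of Proposition \ref{prop:red}]
\emph{From a rule to a format.} By (\ref{eq:rate}) and (\ref{eq:single}), a rule takes values in $[t_1^{1-k},t_1]^k$. Subsequential limits extend it to vectors with zero entries and preserve (\ref{eq:rate}) and (\ref{eq:rule}).

The encoder rounds each nonzero energy $u_c$ up to a power $\bar u_c$ of $4^{1/n}$. Given the exponent, there are at most $n+1$ possibilities. Zero cells are reproduced exactly. Let $q$ be a parameter, $a_c=a_c(\bar u)$ and $r_c^2=n4^{-q}a_c\bar u_c$. Let $Q$ be the nearest point map of the lattice in Lemma \ref{lem:lattice}. For each cell of each operand, the seed supplies an independent Haar orthogonal matrix $O$ and an independent dither $W$ uniform on the Voronoi region. The encoder records $z=Q(Ox_c/r_c+W)$, and the decoder sets $\hat x_c=r_cO^\top(z-W)$ and returns $\hat x^\top\hat y$.

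The Voronoi region of $z$ lies in the ball of radius $2+2^qa_c^{-1/2}$ about $W$. Comparing volumes and using (\ref{eq:rate}), the number of messages is at most
\[
(n+1)^k\max_{\bar u}\prod_cCn^2\left(2+2^qa_c^{-1/2}\right)^n\leqslant(Cn^3)^k\,2^{Nq}\left(1+2^{1-q}\sqrt{t_1}\right)^N .
\]
For $R\geqslant C$ this is at most $2^{NR}$ for some $q\geqslant R-C\left(\frac{\ln2n}n+2^{-R}\right)$.

The vector $z-W-Ox_c/r_c$ is uniform on the Voronoi region and independent of $O$. Hence the cell errors are independent, centered and isotropic, with variance $\delta_c\leqslant4^{-q}a_c\bar u_c$ per entry. If $\delta'_c$ are the corresponding variances for $y$, then
\[
\E(\Delta E)^2=N\av{\delta v+u\delta'+\delta\delta'}
\leqslant(1+t_14^{-q})\,4^{-q}N\av{(a(\bar u)+a(\bar v))\bar u\bar v}.
\]
Now (\ref{eq:rule}), $\bar u\leqslant4^{1/n}u$ and $\bar v\leqslant4^{1/n}v$ give (\ref{eq:guar}).

\emph{From a format to a rule.} Suppose (\ref{eq:guar}) holds. Given positive $u,v$, let $X,Y$ be independent centered normal vectors with diagonal covariances $U,U'$, equal to $u_c$ and $v_c$ on cell $c$. Fix the seed. Let $\Sigma\preceq I$ be the expected conditional covariance of $U^{-1/2}X$ given the output of the first encoder, and let $H=\Sigma-\Sigma^2/2$. Define $\Sigma',H'$ in the same way for $Y$, and put $S=(UU')^{1/2}$. The best decoder returns the inner product of the two conditional means. Its mean squared error is
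\[
\tr S^2-\tr\left[S(I-\Sigma)S(I-\Sigma')\right]
=\tr S^2\Sigma+\tr S^2\Sigma'-\tr S\Sigma S\Sigma'\geqslant\tr S^2(H+H'),
\]
because $2\tr S\Sigma S\Sigma'\leqslant\|S\Sigma\|_F^2+\|S\Sigma'\|_F^2$.

Let $4^{-R}b_c(u)$ be the diagonal entry of $H$ averaged over cell $c$ and over the seed. Define $b'_c(v)$ from $H'$. Averaging (\ref{eq:guar}) over $X,Y$ yields
\begin{equation}
\label{eq:bb}
\av{(b(u)+b'(v))uv}\leqslant(1+\eta)t_j\av{u^{(j)}v^{(j)}} .
\end{equation}
As in (\ref{eq:single}), both $b$ and $b'$ are at most $(1+\eta)t_1$.

Each exponent of $X$ is an integer whose mean distance from $\frac12\log_2(nu_c)$ is bounded by an absolute constant, so its entropy is bounded too. The Gaussian maximum entropy bound therefore gives
\[
-\tfrac12\ln\det\Sigma\leqslant I(X;\text{output})\leqslant NR\ln2+Ck .
\]
Since $\ln(1-\nu/2)\geqslant-\nu$ on $[0,1]$, we have $\ln\det H\geqslant\ln\det\Sigma-2\tr H$. The inequalities of Hadamard and Jensen now give
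\[
\av{\ln b(u)}\geqslant-\zeta,\qquad \zeta=C/n+2(1+\eta)t_14^{-R},
\]
and the same holds for $b'$. Average (\ref{eq:bb}) for $(u,v)$ and for $(v,u)$. It follows that $e^{\zeta}(b+b')/2$ is a rule for $e^\zeta(1+\eta)t$. If $t$ is attainable, we may let $\eta,\zeta\to0$. These rules take values in a fixed compact subset of $(0,\infty)^k$, so by Tychonoff's theorem they have a pointwise cluster point. That point is a rule for $t$.
\end{proof}

\subsection{Two Block Sizes}
\begin{proof}[Proof of Theorem \ref{thm:two}]
We know that $g\geqslant2$ is necessary, and increasing $\ell$ preserves attainability. So assume $g\geqslant2$ and $\ell\leqslant e$, and put $\lambda=eg/2\geqslant\ell$. Define
\[
\varphi(r)=\min\{\lambda r,\ell/2\}\quad(0\leqslant r\leqslant\tfrac12),\qquad \varphi(r)=\ell-\varphi(1-r)\quad(\tfrac12\leqslant r\leqslant1).
\]
This function is nondecreasing and satisfies $\varphi(r)\leqslant\lambda r$. On a set of measure $\ell/\lambda$ its values are uniformly distributed over $[0,\ell]$, and elsewhere it equals $\ell/2$. Hence
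\[
J:=\int_0^1\ln\varphi(r)\,dr=\ln\frac\ell2-\frac\ell\lambda(1-\ln2).
\]
It suffices to prove that a rule exists for every $k$ when $J\geqslant0$, and for no large $k$ when $J<0$.

\emph{Sufficiency.} Let $\varphi_i$ be the geometric mean of $\varphi$ over $[\frac{i-1}k,\frac ik]$. These numbers are nondecreasing and satisfy
\begin{equation}
\label{eq:phi}
\varphi_i+\varphi_{k+1-i}\leqslant\ell,\qquad\sum_i\ln\varphi_i=kJ\geqslant0,\qquad\Big(\prod_{i\leqslant m}\varphi_i\Big)^{1/m}\leqslant\frac{gm}{2k}.
\end{equation}
Given $u$, number the cells so that $u_1\geqslant\dots\geqslant u_k$. Let $\ln d_i$ be the slope on $[i-1,i]$ of the least concave majorant of the partial sums $m\mapsto\sum_{i\leqslant m}\ln(\varphi_iu_i)$. This is isotonic regression \cite{bbbb}. Call a maximal run of equal $d_i$ a pool. The majorant touches the partial sums at the ends of each pool. Consequently the geometric mean of $\varphi_iu_i$ equals $d_i$ over a pool, and is at least $d_i$ over any final segment of a pool. Set $a_i(u)=d_i/u_i$. Then $\av{\ln a(u)}=J\geqslant0$.

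If the first pool has length $m$, then (\ref{eq:phi}) gives
\[
d_i\leqslant d_1\leqslant\frac{gm}{2k}\cdot\frac1m\sum_{i'\leqslant m}u_{i'}\leqslant\frac g2\av u .
\]
This proves (\ref{eq:rule}) for $j=2$.

For $j=1$, let $P_\sigma=\{i:u_i>\sigma\}$ and $\Phi(p,\mu)=\varphi_{p-\mu+1}+\dots+\varphi_p$. We claim that every set $T$ of cells satisfies
\begin{equation}
\label{eq:set}
\sum_{i\in T}d_i\leqslant\int_0^\infty\Phi(|P_\sigma|,|P_\sigma\cap T|)\,d\sigma .
\end{equation}
Indeed, form $T'$ by moving the elements of $T$ within each pool to the end of that pool. By the inequality of arithmetic and geometric means,
\[
\sum_{T}d_i=\sum_{T'}d_i\leqslant\sum_{T'}\varphi_iu_i=\int_0^\infty\sum_{i\in P_\sigma\cap T'}\varphi_i\,d\sigma .
\]
Each $P_\sigma$ is an initial segment, so $|P_\sigma\cap T'|\leqslant|P_\sigma\cap T|$. As $\varphi_i$ is nondecreasing, (\ref{eq:set}) follows.

Apply (\ref{eq:set}) to $T=P'_{\sigma'}=\{i:v_i>\sigma'\}$, integrate over $\sigma'$, and repeat with $u$ and $v$ exchanged. Writing $\mu=|P_\sigma\cap P'_{\sigma'}|$, we obtain
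\[
\sum_c(a_c(u)+a_c(v))u_cv_c\leqslant\iint\left[\Phi(|P_\sigma|,\mu)+\Phi(|P'_{\sigma'}|,\mu)\right]d\sigma\,d\sigma' .
\]
Pair the terms of the two sums $\Phi$ in opposite orders. In each pair the indices add up to $|P_\sigma\cup P'_{\sigma'}|+1\leqslant k+1$. By (\ref{eq:phi}) the integrand is at most $\ell\mu$, whose integral is $\ell\sum_cu_cv_c$.

\emph{Necessity.} Let $a$ be a rule and $\theta=k^2$. For $0\leqslant m\leqslant k$, a profile of type $m$ assigns the ranks $1,\dots,k$ to the cells and gives rank $i$ the energy $\theta^{-\max(i,m)}$. Let $(1+1/k)^2b_m(i)$ be the value of $a$ at the cell of rank $i$, averaged over all $k!$ assignments. By (\ref{eq:rate}), concavity of the logarithm and (\ref{eq:single}),
\begin{equation}
\label{eq:b1}
\sum_i\ln b_m(i)\geqslant-2,\qquad b_m(i)\leqslant\ell .
\end{equation}
For $m\geqslant1$, a profile of type $m$ has $\av u\leqslant\theta^{-m}\frac mk(1+\frac1k)$. Using (\ref{eq:rule}) with $j=2$ and $v=u$, we get
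\begin{equation}
\label{eq:b2}
\frac1m\sum_{i\leqslant m}b_m(i)\leqslant\frac{gm}{2k}.
\end{equation}

Next let $m<i$ and $m'<k-i$. Take $u$ of type $m$ with a uniformly random assignment. Define $v$ of type $m'$ by reversing the ranks, $p\mapsto k+1-p$, and then exchanging the images of $i$ and $i+1$. The assignment of $v$ is also uniform. One cell has ranks $(i,k-i)$, and there $uv=\theta^{-k}$. In every other cell $uv\leqslant\theta^{-k-1}$. Thus (\ref{eq:rule}) with $j=1$ gives $b_m(i)+b_{m'}(k-i)\leqslant\ell$. With $M_i=\max_{m<i}b_m(i)$, we have shown that
\begin{equation}
\label{eq:b3}
M_i+M_{k-i}\leqslant\ell\quad(0<i<k),\qquad M_k\leqslant\ell .
\end{equation}

Put $f_i=\varphi(i/k)$. If $m\leqslant k\ell/(2\lambda)$, then $\prod_{i\leqslant m}f_i=m!\,(\lambda/k)^m\geqslant(\frac{gm}{2k})^m$. For these $m$, (\ref{eq:b1}) and (\ref{eq:b2}) imply
\begin{equation}
\label{eq:b4}
-2\leqslant\sum_i\ln f_i+\sum_{i>m}\ln\frac{M_i}{f_i}\leqslant\sum_i\ln f_i+\sum_{i>m}\frac{M_i-f_i}{f_i}.
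\end{equation}
Choose $m\geqslant0$ at random with $\mathbb{P}[m<i]=f_i/\max\{f_i,\ell-f_i\}$. This is nondecreasing in $i$ and equals $1$ once $i\geqslant k\ell/(2\lambda)$, so (\ref{eq:b4}) applies. The expectation of its last sum is
\[
\sum_i\frac{M_i-f_i}{\max\{f_i,\ell-f_i\}} .
\]
We have $f_i+f_{k-i}=\ell$ and $f_k=\ell$, so the denominators for $i$ and $k-i$ agree, and the expectation is nonpositive by (\ref{eq:b3}). Hence $\frac1k\sum_i\ln\varphi(i/k)\geqslant-2/k$. The left-hand side tends to $J$, so this fails for all large $k$ if $J<0$.
\end{proof}

\subsection{Many Block Sizes}
The smoothed rank has two properties. The first says that the shares taken by the two encoders are compatible. The second says that they fit the bit budget.

\begin{lemma}
\label{lem:sos}
For positive $u,v$ we have $\av{(s(u)+s(v))uv}\leqslant\av{uv}$.
\end{lemma}
\begin{proof}
For any two cells,
\[
1-\frac{u_{c'}}{u_c+u_{c'}}-\frac{v_{c'}}{v_c+v_{c'}}=\frac{u_cv_c-u_{c'}v_{c'}}{(u_c+u_{c'})(v_c+v_{c'})}.
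\]
Multiplying by $u_cv_c$, averaging and symmetrizing gives
\[
\av{(1-s(u)-s(v))uv}=\frac1{2k^2}\sum_{c,c'}\frac{(u_cv_c-u_{c'}v_{c'})^2}{(u_c+u_{c'})(v_c+v_{c'})}\geqslant0 .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:budget}
If $u$ is positive and $\av u=1$, then $\av{\ln\min\{e\,s(u),1/u\}}\geqslant0$.
\end{lemma}
\begin{proof}
Let $S=\{c:e\,u_cs_c>1\}$, $\gamma=|S|/k$ and $\mu=\frac1k\sum_{i\notin S}u_i$. The product $u_cs_c$ increases with $u_c$, so $u_i\leqslant u_j$ whenever $i\notin S$ and $j\in S$.

For $i\notin S$, let $T_i$ be exponential with rate $u_i$ and put
\[
\rho_i=\frac1k\sum_{i'\notin S}\left(1-e^{-u_{i'}T_i}\right),\qquad\text{so that}\qquad\E\rho_i=\frac1k\sum_{i'\notin S}\frac{u_{i'}}{u_i+u_{i'}} .
\]
By the probability integral transform for the mixture of the laws of the $T_i$, the measure $\frac1k\sum_{i\notin S}\mathrm{Law}(\rho_i)$ is Lebesgue measure on $[0,1-\gamma]$. Concavity of the logarithm, used twice, gives
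\[
\ln s_i\geqslant\E\ln\Big(\rho_i+\frac1k\sum_{j\in S}\frac1{1+u_i/u_j}\Big)
\geqslant\E\Big[\ln(\gamma+\rho_i)-\frac1k\sum_{j\in S}\frac{\ln(1+u_i/u_j)}{\gamma+\rho_i}\Big].
\]
Fix $j\in S$ and use $\ln(1+u_i/u_j)\leqslant u_i/u_j\leqslant1$. The measure $\frac1k\sum_{i\notin S}\frac{u_i}{u_j}\mathrm{Law}(\rho_i)$ has density at most $1$ and mass $\mu/u_j$. The integral of the decreasing function $1/(\gamma+\rho)$ against it is therefore at most $\ln(1+\frac\mu{\gamma u_j})$. Since $\int_\gamma^1\ln(er)\,dr=-\gamma\ln\gamma$, we conclude that
\[
\frac1k\sum_{i\notin S}\ln(es_i)-\frac1k\sum_{j\in S}\ln u_j\geqslant-\frac1k\sum_{j\in S}\ln(\gamma u_j+\mu).
\]
If $S$ is empty, the right-hand side is zero. Otherwise $\gamma u_j+\mu$ has average $1$ over $S$, and the right-hand side is nonnegative by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
\emph{Sufficiency.} Let $a$ be given by (\ref{eq:explicit}), and put $D_j=u^{(j)}s(u^{(j)})$. The bound $a(u)u\leqslant\av u$ gives (\ref{eq:rule}) for $j=L$. For $j<L$, the vector $D_j$ is constant on blocks of size $n_j$, so $\av{a(u)uv}\leqslant t_j\av{D_jv^{(j)}}$. Add the symmetric bound and apply Lemma \ref{lem:sos} to $u^{(j)},v^{(j)}$. This gives (\ref{eq:rule}).

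To check (\ref{eq:rate}), normalize $\av u=1$. We have $(D_i)_c=\frac1k\sum_{c'}K(u^{(i)}_c,u^{(i)}_{c'})$, where $K(p,p')=pp'/(p+p')$ is jointly concave. Hence $(D_i)^{(i+1)}\leqslant D_{i+1}$. On a block $B$ of size $n_j$ with $j<L$, consider $f=\prod_{i<j}D_i/(D_i)^{(i+1)}$. For $i\leqslant j$ it satisfies
\[
\frac f{f^{(i)}}=\prod_{i'<i}\frac{D_{i'}}{(D_{i'})^{(i'+1)}}\geqslant\frac{D_1}{D_i}.
\]
By (\ref{eq:A}), the average over $B$ obeys
\begin{equation}
\label{eq:stop}
\av{\ln\max_{i\leqslant j}\frac{D_1}{t_iD_i}}_B\leqslant\ln A_j\leqslant-1 .
\end{equation}

Now let
\[
Z=\frac{s(u)}{a(u)}=\max\Big\{D_1,\ \max_{i<L}\frac{D_1}{t_iD_i}\Big\}.
\]
Mark a block of size $n_j$, $j<L$, if $t_jD_j\leqslant1$ on it. On a maximal marked block, of size $n_j$ say, the term $D_1$ and all terms with $i>j$ are dominated by the term $i=j$. By (\ref{eq:stop}), the average of $\ln Z$ over this block is at most $-1$. Outside the marked blocks $Z=D_1$. Therefore $\av{\ln Z}\leqslant\av{\ln\max\{D_1,1/e\}}$, and Lemma \ref{lem:budget} gives
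\[
\av{\ln a(u)}\geqslant\av{\ln\min\{1/u,\,e\,s(u)\}}\geqslant0 .
\]

\emph{Necessity.} Let $a$ be a rule, $r=n_L/n_{L-1}$ and $\gamma=1-1/r$. Let $u$ equal $\varepsilon f$ on one block of size $n_{L-1}$, where $f$ is any positive vector, and $1$ elsewhere. By (\ref{eq:rule}) with $j=L$ and $v=u$, the average of $a(u)$ outside that block is at most $\gamma+O(\varepsilon)$. Inside it, (\ref{eq:single}) gives $a(u)\leqslant\min_{j<L}t_jf^{(j)}/f$. Insert both bounds into (\ref{eq:rate}), let $\varepsilon\to0$ and optimize over $f$. The result is $\gamma\ln\gamma-(1-\gamma)\ln A_{L-1}\geqslant0$, that is,
\begin{equation}
\label{eq:finite}
A_{L-1}\leqslant(1-1/r)^{r-1}.
\end{equation}
The right-hand side tends to $1/e$ as $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
Differentiation shows that $\ln(\beta\oplus z)$ is nondecreasing in both arguments and concave in $z$. Also $\beta\oplus z\geqslant\beta$. For a block $B$ of size $n_j$ define
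\[
T_j(B,z)=\av{\ln\max\Big\{\frac{zf}{f^{(j)}},\ \max_{i<j}\frac f{t_if^{(i)}}\Big\}}_B .
\]
We claim that $T_j(B,z)\leqslant\ln(\beta_{j-1}\oplus z)$. For $j=1$ both sides equal $\ln z$. Let $B$ have size $n_{j+1}$, and let $B'$ be a uniformly random sub-block of size $n_j$. The ratio $\xi$ of the averages of $f$ over $B'$ and $B$ has mean $1$. By induction,
\[
T_{j+1}(B,z)=\E\,T_j\big(B',\max\{z\xi,t_j^{-1}\}\big)\leqslant\E\ln(\beta_j\oplus z\xi)\leqslant\ln(\beta_j\oplus z).
\]
This proves the claim, and $z=t_j^{-1}$ gives $A_j\leqslant\beta_j$.

We prove convergence by induction. A constant $f$ gives $A_j\geqslant t_j^{-1}$, which settles the case $t_j^{-1}\geqslant e\beta_{j-1}$. Otherwise let $f=1$ on a fraction $\gamma$ of the sub-blocks of size $n_{j-1}$. On each of the others let $f$ be a vanishingly small multiple of a nearly extremal vector for $A_{j-1}$. Then
\[
\ln A_j\geqslant-\gamma\ln(t_j\gamma)+(1-\gamma)\ln A_{j-1}.
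\]
As the ratios grow we can let $\gamma\to1/(et_j\beta_{j-1})$, and the right-hand side tends to $\ln\beta_j$.
\end{proof}

\subsection{Powers of Two}
For $z\geqslant1$ define $U_0(z)=\ln z$ and
\begin{equation}
\label{eq:bell}
U_{m+1}(z)=\max_{0\leqslant h\leqslant z}\tfrac12\left[U_m(z+h)+U_m(\max\{z-h,1\})\right].
\end{equation}
These functions are continuous in $z$ and nondecreasing in $z$ and $m$. Suppose that all ratios equal $2$ and $t_1=\dots=t_j=\tau$. The recursion for $T_j$ in the previous proof then gives $A_j=\tau^{-1}e^{U_{j-1}(1)}$, because the two halves of a block can be optimized separately.

\begin{lemma}
\label{lem:bell}
As $m\to\infty$, we have $U_m(1)=\ln\frac m{2e}+o(1)$.
\end{lemma}
\begin{proof}
\emph{Upper bound.} Fix $0<\kappa\leqslant1/10$. Let $\psi(r)=r-1-\frac\kappa2(1-r)^2$ on $[0,1]$ and $\psi(r)=\ln r$ for $r\geqslant1$. This function is continuously differentiable and concave, with $\psi\geqslant\ln$ and $\psi'\leqslant1+\kappa$. Put $W_p(z)=\ln p+\psi(z/p)$. With $r=z/p$, the derivative $\partial_pW_p(z)$ equals $(1-r)(1-\kappa r)/p$ for $r\leqslant1$ and vanishes for $r\geqslant1$.

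Let $p$ be large and $p'=p+\frac12+3\kappa$. We show that $U_m\leqslant W_p$ implies $U_{m+1}\leqslant W_{p'}$. If $z-h\geqslant1$ in (\ref{eq:bell}), concavity suffices. If $z-h<1$, the expression being maximized is at most
\[
\tfrac12\left[W_p(z+h)+W_p(z-h)\right]+\frac{1+\kappa}{2p}.
\]
When $z\leqslant\kappa p$, the last term is at most $(1-\kappa)^2(\frac12+3\kappa)/p'\leqslant W_{p'}(z)-W_p(z)$. When $z>\kappa p$, the interval $[\frac{z-h}p,\frac zp]$ contains $[\frac1p,\kappa]$, on which $\psi''=-\kappa$. The first term is then at most $W_p(z)-\frac\kappa4(\kappa-\frac1p)^2$, which absorbs the last term.

Starting from $U_0\leqslant W_{p_0}$ with $p_0$ large, we get $U_m(1)\leqslant\ln p_m-1+1/p_m$ for $p_m=p_0+(\frac12+3\kappa)m$. Now let $m\to\infty$ and then $\kappa\to0$.

\emph{Lower bound.} Fix $0<\varepsilon<1$. We show by induction that
\[
U_m(1)\geqslant G(m):=\ln\frac{(1-\varepsilon)m}{2e}-\frac{C_0}{\sqrt m}\qquad(m\geqslant1).
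\]
The inductive step below works for $m>m_0(\varepsilon)$, whatever $C_0\geqslant0$ is. We then choose $C_0$ so that $G(m)\leqslant0$ for $m\leqslant m_0$.

Let $H=(1-\varepsilon)m/2>1$ and $w=1+C_0/\sqrt m$, so that $\ln H=G(m)+w$. We use bold play \cite{ds}. Start at $z=1$ and move by $\pm\min\{z,H-z\}$ with equal probabilities, until the time $T$ at which $0$ or $H$ is reached. Each step ends the play with probability at least $\frac12$, so $\mathbb{P}[T>i]\leqslant2^{-i}$ and $\E T\leqslant2$. The play is a bounded martingale, so it ends at $H$ with probability $1/H$. Iterating (\ref{eq:bell}), and using monotonicity and $U\geqslant0$, we find
\[
U_m(1)\geqslant\E\left[\mathbf 1_{\{T\leqslant\varepsilon m/4\}}\,U_{m-T}(\max\{z_T,1\})\right].
\]
On $[(1-\varepsilon/4)m,m]$ we have $G'\leqslant w/((1-\varepsilon/2)m)$. By the induction hypothesis, on the event $T\leqslant\varepsilon m/4$ the value $U_{m-T}(\max\{z_T,1\})$ is at least
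\[
Y=G(m)+w\,\mathbf 1_{\{z_T=H\}}-\frac{wT}{(1-\varepsilon/2)m}.
\]
Since $Y\leqslant\ln m$ always,
\[
U_m(1)\geqslant\E Y-2^{1-\varepsilon m/4}\ln m\geqslant G(m)+\frac\varepsilon m-2^{1-\varepsilon m/4}\ln m\geqslant G(m)
\]
for $m>m_0(\varepsilon)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dyadic}]
By Theorem \ref{thm:many} and Lemma \ref{lem:bell}, the value $\tau=e^{1+U_{L-2}(1)}=(\frac12+o(1))L$ is attainable. Conversely, fix an integer $i\geqslant1$ and discard the guarantees for the sizes strictly between $n_{L-i}$ and $n_L$. Then (\ref{eq:finite}) with $r=2^i$ gives
\[
\tau\geqslant e^{U_{L-i-1}(1)}\left(1-2^{-i}\right)^{1-2^i}.
\]
Let $L\to\infty$ and then $i\to\infty$ to obtain the first assertion. For the second, (\ref{eq:rate}) and (\ref{eq:single}) imply $A_L\leqslant1$. This means $\tau\geqslant e^{U_{L-1}(1)}=(\frac1{2e}+o(1))L$.
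\end{proof}

\begin{thebibliography}{99}
\bibitem{mx} B. D. Rouhani et al., ``Microscaling data formats for deep learning,'' arXiv:2310.10537, 2023.
\bibitem{quarot} S. Ashkboos et al., ``QuaRot: Outlier-free 4-bit inference in rotated LLMs,'' arXiv:2404.00456, 2024.
\bibitem{source} I. Soloveychik, I. Lyubomirsky, X. Wang and S. Bhoja, ``Block format error bounds and optimal block size selection,'' arXiv:2210.05470, 2022.
\bibitem{op} O. Ordentlich and Y. Polyanskiy, ``Optimal quantization for matrix multiplication,'' arXiv:2410.13780, 2024.
\bibitem{op1} O. Ordentlich and Y. Polyanskiy, ``High-rate quantized matrix multiplication I,'' arXiv:2601.17187, 2026.
\bibitem{sao} P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi and S. Seal, ``A nuclear-norm lower bound for dithered scalar quantization of matrix products,'' arXiv:2609.05641, 2026.
\bibitem{hop} A. Harbuzova, O. Ordentlich and Y. Polyanskiy, ``Price of metric universality in vector quantization is at most 0.11 bit,'' preprint, 2026.
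\bibitem{hs} J. Huang and P. Schultheiss, ``Block quantization of correlated Gaussian random variables,'' \emph{IEEE Trans. Commun. Syst.}, vol. 11, pp. 289--296, 1963.
\bibitem{bt} R. A. Bradley and M. E. Terry, ``Rank analysis of incomplete block designs: I. The method of paired comparisons,'' \emph{Biometrika}, vol. 39, pp. 324--345, 1952.
\bibitem{orw} O. Ordentlich, O. Regev and B. Weiss, ``New bounds on the density of lattice coverings,'' \emph{J. Amer. Math. Soc.}, vol. 35, pp. 295--308, 2022.
\bibitem{bbbb} R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk, \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.
\bibitem{ds} L. E. Dubins and L. J. Savage, \emph{How to Gamble If You Must}. McGraw-Hill, 1965.
\end{thebibliography}

\end{document}
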